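\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\def \cI {\mathcal{I}}
\def \cS {\mathcal{S}}
\def \cU {\mathcal{U}}
\def \cE {\mathcal{E}}
\def \EE {\mathbb{E}}
\def \RR {\mathbb{R}}
\def \one {\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Degrees of Freedom of Unrolled Neural Networks:\\ Path Sparsity Is Accurate up to a Sharp Logarithm of the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom (DOF) of a denoiser, the trace of its Jacobian, enter its test error through Stein's Unbiased Risk Estimator (SURE). For recurrent unrolled networks, Mardani et al.\ (2019) approximate the DOF by a weighted count of active paths. Their error bound is exponential in the depth $T$ and needs coherence below $s^{-3/2}$ at sparsity $s$. We prove that, for every network with stable layers and for every input, the error is controlled by a single log-determinant. No incoherence is assumed. For normalized coherence $\nu$ and an effective number $R$ of active neurons, the error is $O(\min\{R,\nu^2R^2\log T\})$, and it is $O(\nu^2R^2)$ at all depths if $\nu R\le 1/2$. Bias-free, weight-shared ReLU networks attain the first rate whenever $\nu R\ge64$ and the second whenever $\nu R\le1/2$. Thus the worst-case cost of depth is exactly logarithmic, and coherence of order $1/R$ is the threshold for accuracy at all depths.
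\end{abstract}

\section{Introduction}

An unrolled network turns a fixed number of iterations of a recovery algorithm into trainable layers~\cite{lista,npgd}. When such a network removes Gaussian noise, SURE~\cite{stein} estimates its test error without clean images. The difficult term of SURE is the DOF. For the lasso, the DOF is estimated without bias by counting nonzero coefficients~\cite{zou}. It is natural to ask whether counting active neurons does the same for a deep network.

Mardani, Sun, Papyan, Vasanawala, Pauly and Donoho~\cite{mardani} proposed such a count, the weighted \emph{path sparsity}. Their Theorem~1 bounds its error by $(1+\epsilon)^T-1-\epsilon T$ when the coherence is at most $\epsilon s^{-3/2}$. This bound soon becomes uninformative once $T$ exceeds $1/\epsilon$. We know of no later improvement. Subsequent statistical work on unrolling studies the error due to learning from finitely many samples~\cite{schnoor,atchade}, and numerical work evaluates the divergence by differentiating through a solver~\cite{nobel}.

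The closest result in matrix analysis is Meany's inequality~\cite{meany}. For independent unit vectors $u_i$ with Gram matrix $\Gamma$, it bounds the norm of $\prod_i(I-u_iu_i^\top)$ on their span by $\sqrt{1-\det\Gamma}$. There are extensions to dependent vectors~\cite{patel}, as well as displacement bounds for relaxed projections taken in arbitrary order~\cite{gunturk}. These results concern the convergence of iterates. The DOF problem calls for a trace estimate that is of second order in the correlations, with many neurons acting at once.

\medskip\noindent\textbf{Contributions.}~We compare the network with its orthogonal counterpart one neuron at a time, and charge all discrepancies to one potential function. This leads to the following results.
\begin{itemize}
\item A log-determinant bound on the error of path sparsity, valid for every stable network, depth and input (Theorem 1).
\item Explicit rates that are logarithmic in depth with no incoherence assumption, and free of depth when $\nu R<1$. In the setting of~\cite{mardani} the exponential bound becomes $O(\epsilon^2T^2/s)$ (Corollary 1).
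\item Matching lower bounds within the same architecture, which show that the logarithm is necessary (Theorem 2).
\end{itemize}

Section 2 sets up the model. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 the conclusions. Proofs are in the Appendix.

\medskip\noindent\textit{Notations.}~We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, $(\cdot)_+$ for the ReLU and $\one$ for the all-ones vector. In a product over layers, later layers stand to the left. The symbol $\asymp$ means equality up to absolute constant factors.

\section{Preliminaries and Problem Statement}

\subsection{Recurrent proximal model}
We use the model analyzed in~\cite[Section 3.1]{mardani}. One observes $y=x+v\in\RR^n$ with $\|x\|=1$ and $v\sim\mathcal N(0,\sigma^2I)$. The network repeats one symmetric residual unit,
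\begin{equation}\label{eq:net}
x^0=y,\qquad x^t=x^{t-1}-W^\top(Wx^{t-1})_+,\qquad t=1,\dots,T,
\end{equation}
where $W\in\RR^{\ell\times n}$ has nonzero rows $w_i^\top$. The mask $D_t$ is the diagonal $0/1$ matrix marking the positive entries of $Wx^{t-1}$, and $s_t=\tr D_t$ is its sparsity. Put
\[
L_t=W^\top D_tW,\qquad M_t=I-L_t,\qquad J_T=M_T\cdots M_1 .
\]
The masks are constant on each of finitely many convex cells, and $x^T=J_Ty$. Hence $J_T$ is the Jacobian of the network almost everywhere.

Let $b_i=\|w_i\|^2$, $u_i=w_i/\|w_i\|$, $B=\diag(b_i)$ and $\Gamma=[u_i^\top u_j]$. The coherence and the normalized coherence are
\[
\mu_W=\max_{i\ne j}|w_i^\top w_j|,\qquad \nu_W=\max_{i\ne j}|u_i^\top u_j| .
\]
With $\beta_{ti}=b_i[D_t]_{ii}$ we have $L_t=\sum_i\beta_{ti}u_iu_i^\top$.

\subsection{Weighted path sparsity}
A path is a nonempty set $\cI\subseteq\{1,\dots,T\}$. Its weighted sparsity at the input $y$ is $p_{\cI}(y)=\tr(B^{|\cI|}\prod_{t\in\cI}D_t)$. Summing over paths for each neuron separately puts the surrogate of~\cite{mardani} in closed form:
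\begin{equation}\label{eq:sur}
\hat d:=n+\sum_{\cI}(-1)^{|\cI|}p_{\cI}(y)=n-\sum_{i}(1-a_i),\qquad a_i:=\prod_{t=1}^T(1-\beta_{ti}).
\end{equation}
The problem is to bound $\Delta:=\tr J_T-\hat d$. The quantity considered in~\cite[Theorem 1]{mardani} is $|\EE\Delta|$. Expanding $J_T$ and using cyclicity of the trace gives
\begin{equation}\label{eq:gram}
\Delta=\tr\prod_t(I-D_tWW^\top)-\tr\prod_t(I-D_tB).
\end{equation}

Define the \emph{load} $\lambda_i$ of neuron $i$ and the \emph{effective number of active neurons} $R$ by
\[
\lambda_i=\sum_{t=1}^T\beta_{ti},\qquad \pi_i=\frac{\lambda_i}{1+\lambda_i},\qquad R=\sum_i\pi_i .
\]
If $\cU$ is the set of neurons that are active in some layer, then $R\le|\cU|\le\min\{\ell,\sum_ts_t\}$. If all $b_i\le1$, then $\pi_i\le1-e^{-\lambda_i}\le1-a_i\le\min\{1,\lambda_i\}\le2\pi_i$, so that
\begin{equation}\label{eq:R}
R\le n-\hat d\le2R .
\end{equation}
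In that case $R$ is, within a factor of two, the size of the path sum in \eqref{eq:sur}.

\medskip\noindent\textbf{Stability.}~For $0<\delta\le1$, the network is \emph{$\delta$-stable} at $y$ if $\|L_t\|\le2-\delta$ for all $t$. This is the usual step-size condition for gradient descent, and it gives $\|M_t\|\le1$ and $\beta_{ti}\le2-\delta$. It holds at every input if $\|W\|^2\le2-\delta$. By Gershgorin's theorem it also holds if all $b_i\le1$ and all $(s_t-1)\mu_W\le1-\delta$.

\section{Risk Analysis}

The map \eqref{eq:net} is Lipschitz, so Stein's identity~\cite{stein} gives
\[
\EE\|x^T-x\|^2=\EE\big[-n\sigma^2+\|x^T-y\|^2+2\sigma^2\tr J_T\big].
\]
Replacing $\tr J_T$ by $\hat d$ changes the risk estimate by $2\sigma^2\Delta$. We bound $|\Delta|$ at each input, so our bounds can be averaged over any distribution of images and noise.

One point must be settled before comparing with~\cite{mardani}. The theorem there is stated with the mean sparsities $\EE s_t$ and without a bound on the row norms. In that literal form it fails, as Section 4.3 shows. We therefore compare with it under an almost sure bound $s_t\le s$ and with bounded rows.

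\subsection{Degrees of freedom}
For shallow networks, a regrouping of the path expansion of~\cite{mardani} already lowers the sparsity exponent from $3/2$ to $1$.

\medskip\noindent\textbf{Lemma 1.}~\textit{If all $b_i\le2$, then $|\Delta|\le\prod_t(1+\mu_Ws_t)-1-\mu_W\sum_ts_t$.}

\medskip\noindent This is still exponential in $T$. To go further we use the fact that the layers are contractions.

\subsubsection{Independent neurons}
Suppose that the active neurons are linearly independent. Each vector of the dual basis is then seen by one neuron only, which yields a bound free of $T$.

\medskip\noindent\textbf{Lemma 2.}~\textit{Suppose that all $b_i\le1$, all $\|L_t\|\le2$, and the principal submatrix $\Gamma_{\cU}$ is invertible. Then $|\Delta|\le2(\tr\Gamma_{\cU}^{-1}-|\cU|)$.}

\medskip\noindent A single linear dependence among the active neurons makes this bound useless.

\subsubsection{General networks}
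In general we replace the dual basis by a ridge-regularized one. For $z\in[0,\infty)^\ell$ define
\begin{align*}
\Psi(z)&=\sum_i\log(1+z_i)-\log\det\Big(I+\sum_iz_iu_iu_i^\top\Big),\\
\gamma_i(z)&=1-u_i^\top\Big(I+\sum_{j\ne i}z_ju_ju_j^\top\Big)^{-1}u_i .
\end{align*}
The potential $\Psi$ is the gap in Hadamard's determinant inequality, and it vanishes for orthogonal neurons. The number $\gamma_i\in[0,1)$ measures how much the other neurons interfere with neuron $i$. It is nondecreasing in $z$ and independent of $z_i$. The two are linked by the rank-one determinant update that also underlies the elliptical potential argument of online learning~\cite{abbasi}.

\medskip\noindent\textbf{Lemma 3.}~\textit{One has $\gamma_i(z)/(1+z_i)^2\le\partial_i\Psi(z)\le\gamma_i(z)$. In particular $\Psi$ is nonnegative and nondecreasing. Moreover $\Psi(2z)\le4\Psi(z)$.}

\medskip The next lemma says that a neuron with little interference is nearly an eigenvector of the Jacobian, and that the diagonal error is of second order. Its proof uses an energy inequality of the kind familiar from adaptive filtering~\cite{hassibi}.

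\medskip\noindent\textbf{Lemma 4.}~\textit{Let $u$ be a unit vector and $0<\delta\le1$. Consider any finite sequence $L_t=K_t+\beta_tuu^\top$ with $K_t\succeq0$, $\beta_t\ge0$ and $\|L_t\|\le2-\delta$. Let $H\succeq\delta\sum_tK_t$ and $\gamma=1-u^\top(I+H)^{-1}u$. Then $Y=\prod_t(I-L_t)-\prod_t(1-\beta_t)\,I$ satisfies}
\[
\|Yu\|\le7\sqrt\gamma/\delta,\qquad|u^\top Yu|\le32\gamma/\delta^2 .
\]

We apply Lemma 4 on blocks of layers adapted to each neuron, and sum the errors with Lemma 3. This gives the main result.

\medskip\noindent\textbf{Theorem 1.}~\textit{Let the network \eqref{eq:net}, of any width and depth, be $\delta$-stable at $y$. Then, with $C_0=10^4$,}
\begin{equation}\label{eq:main}
\Big|\tr J_T-n-\sum_{\cI}(-1)^{|\cI|}p_{\cI}(y)\Big|\le\min\Big\{3R,\ \frac{C_0}{\delta^2}\,\Psi(\lambda)\Big\}.
\end{equation}
\textit{Furthermore,}
\begin{itemize}
\item[(a)] $\Psi(\lambda)\le\nu_W^2R^2\big(\tfrac12+\log(1+2T)\big)$;
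\item[(b)] $\Psi(\lambda)\le\nu_W^2R^2\big(\tfrac12-\log(1-\nu_WR)\big)$ \textit{if $\nu_WR<1$};
\item[(c)] $\Psi(\lambda)\le-\log\det\Gamma_{\cU}$ \textit{if $\Gamma_{\cU}$ is invertible};
\item[(d)] $\Psi(\lambda)\le\tfrac12\mu_W^2\big(\sum_ts_t\big)^2$.
\end{itemize}

Suppose that all $b_i\le1$ and $\delta$ is fixed. By \eqref{eq:R} and (a), the path sum estimates $\tr J_T-n$ with vanishing relative error as soon as $\nu_W=o\big((R\log(1+T))^{-1/2}\big)$. In the setting of~\cite{mardani} we obtain the following.

\medskip\noindent\textbf{Corollary 1.}~\textit{Suppose that all $b_i\le1$, all $s_t\le s$ almost surely, and $\mu_W\le\epsilon s^{-3/2}$, where $s\ge1$ and $\epsilon<1$. Then}
\[
|\EE\Delta|\le\EE|\Delta|\le\min\Big\{\Big(1+\frac{\epsilon}{\sqrt s}\Big)^T-1-\frac{\epsilon T}{\sqrt s},\ \ 2C_0\frac{\epsilon^2T^2}{s}\Big\}.
\]
Indeed, $(s-1)s^{-3/2}\le1/2$, so the network is $\frac12$-stable, and Lemma 1 and Theorem 1(d) apply.

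The proof of Theorem 1 uses only stability and the fact that the $D_t$ are diagonal and nonnegative. It therefore also covers layer-dependent biases and step sizes, and differentiable nondecreasing activations. In those cases $D_t$ holds the activation slopes multiplied by the step size.

\section{Worst-Case Evaluations}
We test Theorem 1 on explicit networks, guided by three questions.

\smallskip\noindent\textit{Q1.~Which activation patterns can a bias-free, weight-shared network produce?}

\noindent\textit{Q2.~Are the factor $\log T$ and the coherence scale $1/R$ necessary?}

\noindent\textit{Q3.~What roles do stability and per-layer sparsity play?}

\subsection{Network architecture}
A \emph{schedule} is a matrix $W$ together with arbitrarily prescribed $0/1$ masks $D_1,\dots,D_T$. Its error $\Delta$ is defined as before. The answer to Q1 is that every schedule occurs, after adding some weak neurons that act as a clock.

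\medskip\noindent\textbf{Lemma 5.}~\textit{Take a schedule of depth $T\ge2$ and a diagonal $T\times T$ matrix $Z$ with distinct diagonal entries in $(0,T^{-2}]$. There are a unit vector $x$ and matrices $W_\varepsilon$, tending to $W\oplus Z^{1/2}$ as $\varepsilon\to0$, with the following property. For each small $\varepsilon>0$, the network \eqref{eq:net} with weights $W_\varepsilon$ has masks $D_t\oplus I_T$ at all inputs near $x$.}

\medskip As $\varepsilon\to0$, both coherences tend to those of the schedule, and by \eqref{eq:gram} so does $\Delta(x)$. The new neurons add at most $T\tr Z\le1$ to $R$ at any input. For fixed $\varepsilon$ the function $\Delta$ takes finitely many values, so $\EE\Delta\to\Delta(x)$ as $\sigma\to0$. Lower bounds for schedules thus transfer to the expected error of actual networks.

\subsection{Depth and coherence}
Call a schedule \emph{bipartite} if all $b_i=1/4$ and the directions $u_i$ split into two orthonormal families. Such a schedule has $\|W\|^2\le1/2$. The next lemma shows that two linear dependences can be reused about $\log T$ times, adding a constant to the error each time.

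\medskip\noindent\textbf{Lemma 6.}~\textit{For each even $N\ge2$ there is a bipartite schedule of depth at most $2^{30N}$ with $\Delta\ge N/32$. One family is a basis of $\RR^{3N}$ and the other consists of two vectors.}

\medskip We then lower the coherence by spreading each neuron over many. Bukh and Cox~\cite{bukh} use a similar blow-up of a Gram matrix to construct nearly orthogonal vectors.

\medskip\noindent\textbf{Lemma 7.}~\textit{Take a bipartite schedule with error $\Delta$, a power of two $k\ge1$, and positive integers $r_i$. There is a bipartite schedule of the same depth with $k\sum_ir_i$ neurons, error $k\Delta$, and normalized coherence $\max_{i\ne j}|u_i^\top u_j|/\sqrt{kr_ir_j}$.}

\medskip Let $\cE(\nu,\bar R,T)$ be the supremum of $|\EE\Delta|$ over all networks \eqref{eq:net} of depth $T$ with $\|W\|\le1$, $\nu_W\le\nu$ and $R\le\bar R$ at every input. The dimension, width, unit image $x$ and noise level $\sigma>0$ are free. The following theorem answers Q2.

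\medskip\noindent\textbf{Theorem 2.}~\textit{For all $T\ge2$, $\bar R\ge4$ and $0<\nu\le1$,}
\[
\cE(\nu,\bar R,T)\asymp
\begin{cases}
\nu^2\bar R^2,&\nu\bar R\le1/2,\\[2pt]
\min\{\bar R,\ \nu^2\bar R^2\log T\},&\nu\bar R\ge64 .
\end{cases}
\]

At coherence $1/(2\bar R)$ the error is therefore bounded at all depths. At coherence $64/\bar R$ it can grow like $\log T$ until it has the order of the path sum itself.

\subsection{Stability and sparsity}
Four examples address Q3. The first three are schedules, which Lemma 5 turns into networks.

\medskip\noindent\textbf{The factor $\delta^{-2}$ is sharp.}~Let $\delta\le1/2$. Take two neurons with squared norm $b=2-\delta$ and small cosine $\alpha$, active alternately, $m=\lfloor1/\delta\rfloor$ times each. On their plane $M_2M_1$ has determinant $(1-\delta)^2$ and trace $-2(1-\delta)+b^2\alpha^2$. Its eigenvalues are thus $-(1-\delta)e^{\pm\mathrm i\phi}$ with $2(1-\delta)(1-\cos\phi)=b^2\alpha^2$. As $\alpha\to0$,
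\[
|\Delta|=2(1-\delta)^m(1-\cos m\phi)\sim(1-\delta)^{m-1}m^2b^2\alpha^2\asymp\alpha^2/\delta^2,
\]
while $\Psi(\lambda)\le-\log(1-\alpha^2)$.

\medskip\noindent\textbf{Per-layer sparsity costs $T^2$.}~Take $T$ disjoint groups of $s$ neurons, with group $t$ active only in layer $t$. Let all $b_i=1/4$ and all off-diagonal inner products be $-\mu$, where $0<sT\mu\le1/4$. Then \eqref{eq:gram} gives $\Delta=(1+s\mu)^T-1-Ts\mu\ge\binom T2s^2\mu^2$. The clock adds $T$ active neurons per layer, so the order of the bound from (d) is attained for $s\ge T$. Here $R$ itself grows with $T$.

\medskip\noindent\textbf{Row norms must be bounded.}~Two neurons with squared norm $b$ and inner product $\mu\neq0$, both active in each of three layers, give $\Delta=6(1-b)\mu^2$. This is unbounded in $b$.

\medskip\noindent\textbf{Mean sparsity does not suffice.}~Let $n=1$, $T=2$, $x=-1$, $\ell\ge3$ and all $w_i=(2\ell)^{-1/2}$. Choose $\sigma$ so that $\Pr(y>0)=1/\ell$. All neurons are active in both layers if $y>0$, and none otherwise. Hence $\EE s_1=\EE s_2=1$ and $\EE\Delta=(\ell-1)\mu_W^2$. The literal statement of~\cite[Theorem 1]{mardani}, with $\epsilon=\mu_W$, would give the bound $\mu_W^2$.

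\section{Conclusions}
For stable unrolled networks, the error of weighted path sparsity as an estimate of the DOF is controlled by a log-determinant that depends only on the weights and the activation counts. The resulting worst-case rate is quadratic in $\nu R$ and logarithmic in depth, and the dependence on depth disappears when $\nu R$ is small.

Some questions remain. We have not optimized $C_0$, and we have not located the transition within the window $1/2<\nu\bar R<64$, beyond what Theorem 1(b) gives. The lower bounds use constructed weights, so trained weights may behave better. As in~\cite{mardani}, the analysis is for denoising without a data-consistency step.

\section{Appendix}

\subsection{Proof of Lemma 1}
Let $Q=WW^\top-B$. In \eqref{eq:gram} write $I-D_tWW^\top=(I-D_tB)-D_tQ$ and expand. The term without $Q$ cancels. Every other term has the form $\pm\tr(A_jD_{t_j}QA_{j-1}\cdots D_{t_1}QA_0)$, where $t_1<\dots<t_j$ and the $A$'s are diagonal with entries in $[-1,1]$. For $j=1$ it vanishes, since $Q$ has zero diagonal. For $j\ge2$ it is a sum of $s_{t_1}\cdots s_{t_j}$ numbers of modulus at most $\mu_W^j$. Summing over all sets of at least two layers proves the claim. \hfill$\square$

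\subsection{Proof of Lemma 2}
Let $(v_i)_{i\in\cU}$ be the basis dual to $(u_i)_{i\in\cU}$ in their span. Since $J_T$ is the identity on the orthogonal complement, $\Delta=\sum_{i\in\cU}u_i^\top(J_Tv_i-a_iv_i)$.

Fix $i$ and drop it from the notation. The vector $p=v-u$ is orthogonal to $u$, so $v^\top p=\|p\|^2=[\Gamma_{\cU}^{-1}]_{ii}-1$. Also $M_tv=(1-\beta_t)v+\beta_tp$. Put $c_t=\prod_{r<t}(1-\beta_r)\in[0,1]$ and $e_t=M_t\cdots M_1v-c_{t+1}v$. Then $e_0=0$ and $e_t=M_te_{t-1}+c_t\beta_tp$, whence $\|e_t\|\le(1-c_{t+1})\|p\|$. By symmetry of $M_t$,
\[
v^\top e_t=(1-\beta_t)v^\top e_{t-1}+\beta_t\big(p^\top e_{t-1}+c_t\|p\|^2\big).
\]
The last bracket has modulus at most $\|p\|^2$, so $|v^\top e_t|\le\|p\|^2$ by induction. Hence $|u^\top e_T|\le|v^\top e_T|+|p^\top e_T|\le2\|p\|^2$. Now sum over $i$. \hfill$\square$

\subsection{Proof of Lemma 3}
Let $H=\sum_{j\ne i}z_ju_ju_j^\top$. Then $\det(I+H+z_iu_iu_i^\top)=\det(I+H)\,(1+z_i(1-\gamma_i(z)))$, so
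\[
\partial_i\Psi(z)=\frac{\gamma_i(z)}{(1+z_i)\big(1+z_i(1-\gamma_i(z))\big)} .
\]
Together with $\Psi(0)=0$, this gives the first two claims. Diagonalizing $H$ shows that $\gamma_i(2z)\le2\gamma_i(z)$ and $2(1-\gamma_i(2z))\ge1-\gamma_i(z)$. Hence $(\partial_i\Psi)(2z)\le2\,\partial_i\Psi(z)$. Integrating along the ray from the origin gives $\Psi(2z)\le4\Psi(z)$. \hfill$\square$

\subsection{Proof of Lemma 4}
Index the sequence by $t=1,\dots,T$. Put $M_t=I-L_t$ and $\eta=\sqrt\gamma/\delta$. We have $0\le\beta_t\le2-\delta$, and on this range
\begin{equation}\label{eq:scalar}
|1-\beta|\le1-\delta\beta/2 .
\end{equation}
Let $c_t=\prod_{r<t}(1-\beta_r)$ and $c'_t=\prod_{r>t}(1-\beta_r)$. Both have modulus at most one, and \eqref{eq:scalar} gives by telescoping
\begin{equation}\label{eq:weights}
\sum_t\beta_t|c_t|\le2/\delta,\qquad\sum_t\beta_t|c'_t|\le2/\delta .
\end{equation}

\noindent\textbf{A regularized dual vector.}~Let $q=(I+H)^{-1}u$ and $d=u-q=Hq$. Then $u^\top q=1-\gamma$ and $\|d\|^2+q^\top Hq=d^\top u=\gamma$. Let $p=q-(1-\gamma)u$, which is the component of $q$, and also of $-d$, orthogonal to $u$. With $k_t=(q^\top K_tq)^{1/2}$ we have
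\[
\|p\|\le\|d\|\le\sqrt\gamma,\qquad q^\top p=\|p\|^2,\qquad\sum_tk_t^2\le\gamma/\delta=\delta\eta^2 .
\]
Moreover $M_tq=(1-\beta_t)q+f_t$, where $f_t=\beta_tp-K_tq$. Therefore $e_t=M_t\cdots M_1q-c_{t+1}q$ satisfies
\[
e_0=0,\qquad e_t=M_te_{t-1}+c_tf_t,\qquad e_T=Yq .
\]

\noindent\textbf{Energy estimate.}~Let $l_t=(e_{t-1}^\top L_te_{t-1})^{1/2}$, $m=\max_t\|e_t\|$ and $\tilde e_t=M_te_{t-1}-c_tK_tq$. We have $M_t^2\preceq I-\delta L_t$, $M_tK_tM_t\preceq M_tL_tM_t\preceq L_t$ and $K_t^2\preceq2K_t$. By Cauchy--Schwarz,
\[
\|\tilde e_t\|^2\le\|e_{t-1}\|^2-\delta l_t^2+2k_tl_t+2k_t^2\le\|e_{t-1}\|^2-\frac\delta2l_t^2+\frac4\delta k_t^2 .
\]
Since $\tilde e_t=e_t-c_t\beta_tp$, we also have $\|e_t\|^2\le\|\tilde e_t\|^2+2\beta_t|c_t|\,\|p\|\,m$. Summing and using \eqref{eq:weights}, we get for every $t$
\[
\|e_t\|^2+\frac\delta2\sum_{r\le t}l_r^2\le4\eta^2+4\eta m .
\]
In particular $m^2\le4\eta^2+4\eta m$, so $m\le5\eta$. It follows that $\sum_tl_t^2\le48\eta^2/\delta$ and $\sum_tk_tl_t\le7\eta^2$.

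\medskip\noindent\textbf{Diagonal estimate.}~By symmetry of $M_t$,
\[
q^\top e_t=(1-\beta_t)q^\top e_{t-1}+f_t^\top e_{t-1}+c_tq^\top f_t .
\]
Solving this recursion and using \eqref{eq:weights} gives
\[
|q^\top Yq|\le\sum_t|c'_t|\big(\beta_t\|p\|m+k_tl_t+\beta_t\|p\|^2+k_t^2\big)\le(10+7+2+1)\eta^2=20\eta^2 .
\]
We have shown $\|Yq\|\le5\eta$, and reversing the sequence gives $\|Y^\top q\|\le5\eta$. Finally $u=q+d$, $\|d\|\le\eta$ and $\|Y\|\le2$. Hence $\|Yu\|\le7\eta$ and $|u^\top Yu|\le(20+5+5+2)\eta^2$. \hfill$\square$

\subsection{Proof of Theorem 1}
The numbers $\beta_{ti}$ are held fixed throughout. To \emph{delete} a neuron means to set its coefficients to zero without changing the others. This preserves stability. For a set $\cS$ of retained neurons, write $\Delta_{\cS}$ for the error and $\lambda_{\cS}$ for the load vector.

\medskip\noindent\textbf{Step 1: lightly loaded neurons.}~Start from $\cS_0=\{i:\lambda_i\ge1\}$ and restore the other neurons one at a time. Suppose $i$ is added to $\cS$. Let $M_t^-$ and $M_t^+$ be the layers before and after, with products $J^-$ and $J^+$. Telescoping and cyclicity of the trace give
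\[
\tr J^+-\tr J^-=-\sum_t\beta_{ti}\,u_i^\top M^+_{t-1}\cdots M^+_1M^-_T\cdots M^-_{t+1}u_i .
\]
Apply Lemma 4 to each product on the right, with $H=\sum_{j\in\cS}\lambda_ju_ju_j^\top$. The $t$-th quadratic form is within $32\delta^{-2}\gamma_i(\lambda_{\cS})$ of $\prod_{r<t}(1-\beta_{ri})$. Since $\sum_t\beta_{ti}\prod_{r<t}(1-\beta_{ri})=1-a_i$, we obtain
\[
|\Delta_{\cS\cup\{i\}}-\Delta_{\cS}|\le32\delta^{-2}\lambda_i\gamma_i(\lambda_{\cS}).
\]
By Lemma 3 and $\lambda_i<1$, the potential increases by at least $\gamma_i(\lambda_{\cS})\lambda_i/(1+\lambda_i)\ge\lambda_i\gamma_i(\lambda_{\cS})/2$. Summing over the restored neurons gives
\begin{equation}\label{eq:light}
|\Delta-\Delta_{\cS_0}|\le64\delta^{-2}\Psi(\lambda).
\end{equation}
In Steps 2--4 only the neurons of $\cS_0$ are present, and $\lambda$, $\Gamma$, $M_t$, $J_T$ refer to them. We write $\Psi_0$ for their potential. By Lemma 3 it is at most the original one.

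\medskip\noindent\textbf{Step 2: total interference at a given load.}~Let $\lambda_i(t)=\sum_{r\le t}\beta_{ri}$. Put $t_0(i)=0$ and, for $k\ge1$,
\[
t_k(i)=\max\{0\le t\le T:\delta\lambda_i(t)\le5k\},\qquad\gamma_{ik}=\gamma_i\big(\delta\lambda(t_k(i))\big).
\]
We claim that
\begin{equation}\label{eq:level}
\sum_i\gamma_{ik}\le56k\,\Psi_0 .
\end{equation}
Fix $k$ and label the neurons so that $t_k(1)\le t_k(2)\le\cdots$. Let $m_j=\min\{5k,\lambda_j\}\in[1,5k]$. Start from the vector $(m_j)$ and raise its coordinates, in order, from $m_i$ to $2\lambda_i$.

While coordinate $i$ is raised, every other coordinate $j$ is at least $\delta\lambda_j(t_k(i))$. For $j<i$ this holds because the coordinate equals $2\lambda_j$. For $j>i$ it holds because $m_j\ge\delta\lambda_j(t_k(j))\ge\delta\lambda_j(t_k(i))$. By Lemma 3 and monotonicity of $\gamma_i$, the potential increases by at least
\[
\gamma_{ik}\int_{m_i}^{2m_i}\frac{dz}{(1+z)^2}=\frac{\gamma_{ik}}{2m_i+3+1/m_i}\ge\frac{\gamma_{ik}}{14k}.
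\]
The total increase is at most $\Psi(2\lambda)\le4\Psi_0$, which proves \eqref{eq:level}.

Set $g_i=\sum_{k\ge1}7^{1-k}\gamma_{ik}$. Define $g'_i$ in the same way for the layers in reverse order, which have the same loads. As $\sum_kk7^{1-k}=49/36$,
\begin{equation}\label{eq:g}
\sum_ig_i\le80\Psi_0,\qquad\sum_ig'_i\le80\Psi_0 .
\end{equation}

\noindent\textbf{Step 3: one neuron over the whole depth.}~Fix $i$ and write $t_k=t_k(i)$. For $r\le t$ let
\[
J_{r,t}=M_t\cdots M_{r+1},\qquad a_{r,t}=\prod_{r<j\le t}(1-\beta_{ji}),\qquad Y_{r,t}=J_{r,t}-a_{r,t}I .
\]
Telescoping over the nonempty blocks $(t_{k-1},t_k]$ gives
\begin{equation}\label{eq:blocks}
Y_{0,T}u_i=\sum_ka_{0,t_{k-1}}J_{t_k,T}\,\zeta_k,\qquad\zeta_k:=Y_{t_{k-1},t_k}u_i .
\end{equation}
Lemma 4 with $H=\delta\sum_{j\ne i}\lambda_j(t_k)u_ju_j^\top$ gives $\|\zeta_k\|\le7\sqrt{\gamma_{ik}}/\delta$ and $|u_i^\top\zeta_k|\le32\gamma_{ik}/\delta^2$.

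If block $k\ge2$ is nonempty, then $t_{k-1}<T$. Since $\delta\beta_{ti}\le\delta(2-\delta)\le1$, maximality of $t_{k-1}$ yields $\delta\lambda_i(t_{k-1})>5(k-1)-1\ge4(k-1)$. By \eqref{eq:scalar},
\[
|a_{0,t_{k-1}}|\le e^{-2(k-1)}\le7^{1-k},
\]
and this also holds for $k=1$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:sum}
\sum_k|a_{0,t_{k-1}}|\,\|\zeta_k\|\le7\sqrt{7g_i/6}\,/\delta\le8\sqrt{g_i}/\delta .
\end{equation}
The same argument applies with the blocks cut off at any layer $t$, since the same matrices $H$ remain admissible. It also applies to the reversed layers. Hence, for all $t$,
\begin{equation}\label{eq:vec}
\|Y_{0,t}u_i\|\le8\sqrt{g_i}/\delta,\qquad\|Y_{t,T}^\top u_i\|\le8\sqrt{g'_i}/\delta .
\end{equation}
Finally, $u_i^\top J_{t_k,T}\zeta_k=a_{t_k,T}\,u_i^\top\zeta_k+(Y_{t_k,T}^\top u_i)^\top\zeta_k$. So \eqref{eq:blocks}--\eqref{eq:vec} imply
\begin{equation}\label{eq:diag}
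|u_i^\top(J_T-a_iI)u_i|\le\delta^{-2}\Big(32g_i+64\sqrt{g_ig'_i}\Big).
\end{equation}

\noindent\textbf{Step 4: assembling the trace.}~Appending zero coordinates to the $u_i$ changes neither the error nor the potential, so assume $n\ge|\cS_0|$. The matrix with columns $u_i$ has a polar decomposition $O\Gamma^{1/2}$, where $O$ has orthonormal columns $o_i$. Their span contains every $u_i$, and $J_T$ is the identity on its orthogonal complement. Thus
\[
\Delta_{\cS_0}=\sum_io_i^\top(J_T-a_iI)o_i .
\]
Let $d_i=o_i-u_i$, let $\omega_j$ be the eigenvalues of $\Gamma$, and put $\theta_j=(1+\omega_j)/2$. Then $\sum_i\|d_i\|^2=\sum_j(\sqrt{\omega_j}-1)^2$, and
\[
|\sqrt{\omega_j}-1|=2\big|\sqrt{\theta_j}-1\big|\,\frac{\sqrt{\theta_j}+1}{\sqrt{\omega_j}+1}\le4\big|\sqrt{\theta_j}-1\big| .
\]
Since $\sum_j(\theta_j-1)=0$ and $\log\theta\le2(\sqrt\theta-1)$,
\[
\Psi_0\ge\Psi(\one)=\sum_j(\theta_j-1-\log\theta_j)\ge\sum_j\big(\sqrt{\theta_j}-1\big)^2\ge\frac1{16}\sum_i\|d_i\|^2 .
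\]
Substitute $o_i=u_i+d_i$ and use \eqref{eq:g}, \eqref{eq:vec}, \eqref{eq:diag} and $\|J_T-a_iI\|\le2$. This gives
\begin{align*}
|\Delta_{\cS_0}|&\le\delta^{-2}\sum_i\Big(32g_i+64\sqrt{g_ig'_i}+8\big(\sqrt{g_i}+\sqrt{g'_i}\big)\|d_i\|+2\|d_i\|^2\Big)\\
&\le(7680+573+32)\,\delta^{-2}\Psi_0 .
\end{align*}
Together with \eqref{eq:light}, this proves $|\Delta|\le10^4\delta^{-2}\Psi(\lambda)$ for the full network, to which we now return.

\medskip\noindent\textbf{Step 5: the bound $3R$.}~Let $J'$ be the product after deleting all neurons with $\lambda_i\le2$. By telescoping, the nuclear norm of $J_T-J'$ is at most the sum of their loads. The matrix $I-J'$ has norm at most $2$ and rank at most $\#\{i:\lambda_i>2\}$. Hence $0\le n-\tr J_T\le\sum_i\min\{\lambda_i,2\}$. Also $0\le1-a_i\le\min\{\lambda_i,2\}$, so $n-\hat d$ lies in the same interval. It remains to note that $\min\{\lambda_i,2\}\le3\pi_i$.

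\medskip\noindent\textbf{Step 6: bounds on the potential.}~Let $\Lambda=\diag(\lambda_i)$, $\Pi=\diag(\pi_i)$ and $X=\Pi^{1/2}(\Gamma-I)\Pi^{1/2}$. Then
\[
\det\Big(I+\sum_i\lambda_iu_iu_i^\top\Big)=\det(I+\Lambda^{1/2}\Gamma\Lambda^{1/2})=\det(I+\Lambda)\det(I+X).
\]
As $\tr X=0$, we get $\Psi(\lambda)=-\log\det(I+X)=\sum_j(\xi_j-\log(1+\xi_j))$, where the $\xi_j$ are the eigenvalues of $X$. For $0<\kappa\le1$ and $1+\xi\ge\kappa$,
\[
\xi-\log(1+\xi)\le\xi^2\big(\tfrac12-\log\kappa\big).
\]
Indeed, for $\xi\ge0$ the left side is at most $\xi^2/2$. For $\xi<0$ it equals $\xi^2\sum_{j\ge0}|\xi|^j/(j+2)\le\xi^2(\frac12-\log(1-|\xi|))$.

Now $\|X\|_F\le\nu_WR$. Since $X\succeq-\Pi$ and $\lambda_i\le2T$, we may take $\kappa=1/(1+2T)$, which gives (a). If $\nu_WR<1$ we may take $\kappa=1-\nu_WR$, which gives (b). For (c), send the loads on $\cU$ to infinity. The potential does not decrease, and $\det(I+X)\to\det\Gamma_{\cU}$.

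For (d), the inequality $I-(I+H)^{-1}\preceq H$ gives $\gamma_i(z)\le\sum_{j\ne i}z_j(u_i^\top u_j)^2$. Raise the coordinates from $0$ to $\lambda_i$ one at a time. By Lemma 3,
\[
\Psi(\lambda)\le\sum_{j<i}\frac{\lambda_i}{b_i}\frac{\lambda_j}{b_j}(w_i^\top w_j)^2\le\frac{\mu_W^2}2\Big(\sum_i\frac{\lambda_i}{b_i}\Big)^2=\frac{\mu_W^2}{2}\Big(\sum_ts_t\Big)^2 .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Lemma 5}
Let $\xi^0=0$, $\xi^t=\xi^{t-1}-W^\top D_t\one$ and $z^t=(I-Z)^t\one$. The vectors $z^0,\dots,z^{T-1}$ form an invertible Vandermonde matrix. So there is $\Theta\in\RR^{\ell\times T}$ with
\[
W\xi^{t-1}+\Theta z^{t-1}=(2D_t-I)\one,\qquad t=1,\dots,T .
\]
Set
\[
W_\varepsilon=\begin{pmatrix}W&\varepsilon\Theta\\0&Z^{1/2}\end{pmatrix}.
\]
Write the state as $(\varepsilon\xi,z)$. The preactivations are $\varepsilon(W\xi+\Theta z)$ and $Z^{1/2}z$, and one layer acts by
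\[
\xi\mapsto\xi-W^\top(W\xi+\Theta z)_+,\qquad z\mapsto z-Zz_+-\varepsilon^2\Theta^\top(W\xi+\Theta z)_+ .
\]
At $\varepsilon=0$ this recursion, started from $(0,\one)$, produces $(\xi^t,z^t)$. In layer $t$ the entries of $W\xi+\Theta z$ are $\pm1$ with the signs prescribed by $D_t$, and the entries of $z$ are positive. By continuity these finitely many strict signs persist for small $\varepsilon>0$, and then for nearby inputs. The network is positively homogeneous, so $x=(0,\one)/\sqrt T$ has the required property. \hfill$\square$

\subsection{Proof of Lemma 6}
Let $\tau=1/512$. The first family is an orthonormal basis $\{e_j,f_j,g_j\}_{j=1}^N$. The second consists of the unit vectors
\[
h\propto\sum_{j}\tau^j(e_j+f_j),\qquad h'\propto\sum_j(-\tau)^{N+1-j}(f_j+g_j).
\]
They are orthogonal because $N$ is even. Define
\[
A_j=\{h\}\cup\{e_i,f_i:i<j\},\qquad A'_j=\{h'\}\cup\{f_i,g_i:i>j\}.
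\]
The schedule consists of stages. In each stage one set of neurons is active for $m=\tau^{-3N}$ consecutive layers. The first stage uses $\{f_i,g_i:1\le i\le N\}$. Then come rounds $j=1,\dots,N$, where round $j$ has the four stages
\[
A_j,\quad\{e_j\},\quad A'_j,\quad\{f_j\}.
\]
Finally these $4N+1$ stages are repeated in reverse order. The depth is $(8N+2)2^{27N}\le2^{30N}$.

We simplify the stages twice. All matrices involved are contractions, so replacing one factor changes the trace by at most the nuclear norm of the difference.

\medskip\noindent\textbf{Stages are nearly projections.}~The Gram matrix of $A_j$ has its eigenvalues in $[1-c,1+c]$, where $c$ is the norm of the projection of $h$ onto the span of the other members. The coordinate $e_N$ lies outside that span, so $1-c^2\ge\tau^{2N}$ and $1-c\ge\tau^{2N}/2$. The same holds for $A'_j$, using $g_1$, and the other sets are orthonormal. Hence each stage matrix $(I-\frac14\sum_{u\in A}uu^\top)^m$ is within $\exp(-m\tau^{2N}/8)$, in spectral norm, of the projection onto $A^\perp$. Replacing all stages by these projections changes the trace by at most $3N(8N+2)\exp(-512^N/8)\le N/64$.

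\medskip\noindent\textbf{Only the leading term of $h$ or $h'$ matters.}~The span of $A_j$ is the orthogonal sum of ${\rm span}\{e_i,f_i:i<j\}$ and the line through $\sum_{i\ge j}\tau^{i-j}(e_i+f_i)$. The sine of the angle between this line and $e_j+f_j$ is at most $\tau$. So replacing $h$ by $e_j+f_j$ in $A_j$ changes the projection by at most $2\tau$ in nuclear norm. Likewise we replace $h'$ by $f_j+g_j$ in $A'_j$. There are $4N$ such stages, so the trace changes by at most $8N\tau=N/64$.

\medskip\noindent\textbf{The simplified product.}~The product is now $F^\top F$, where $F$ is the product of the first $4N+1$ projections. The first of them annihilates every $f_i$ and $g_i$. The vector $e_j$ is unchanged before round $j$, and in that round
\[
e_j\mapsto\tfrac12(e_j-f_j)\mapsto-\tfrac12f_j\mapsto\tfrac14(g_j-f_j)\mapsto\tfrac14g_j .
\]
Later rounds fix $g_j$. Thus $\tr F^\top F=N/16$, and so $\tr J_T\ge N/32$.

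Each of the $3N+2$ neurons is active in at least $m$ layers. By \eqref{eq:sur}, $\hat d\le-2+(3N+2)(3/4)^m\le0$. Hence $\Delta\ge N/32$. \hfill$\square$

\subsection{Proof of Lemma 7}
Let $O_i=I_k$ for neurons of the first family. For the second family let $O_i$ be a Sylvester--Hadamard matrix of order $k$ divided by $\sqrt k$. Put $V_i=r_i^{-1/2}\one_{r_i}\otimes O_i$ and $V=\bigoplus_iV_i$, so that $V^\top V=I$. Define
\[
\tilde\Gamma=I+V\big((\Gamma-I)\otimes I_k\big)V^\top,\qquad\tilde D_t=\bigoplus_i[D_t]_{ii}I_{kr_i}.
\]
Since $\Gamma-I\succeq-I$, we have $\tilde\Gamma\succeq0$. Its diagonal blocks are identities. Its block $(i,j)$ with $i\ne j$ is $\Gamma_{ij}V_iV_j^\top$. This vanishes within a family, and has entries of modulus $|\Gamma_{ij}|/\sqrt{kr_ir_j}$ across families. So $\tilde\Gamma/4$ is the Gram matrix of a bipartite schedule with the stated size and coherence.

We have $\tilde\Gamma V=V(\Gamma\otimes I_k)$ and $\tilde D_tV=V(D_t\otimes I_k)$. The range of $V$ and its orthogonal complement are therefore invariant under these symmetric matrices. In \eqref{eq:gram} the range contributes $k\Delta$. The complement contributes zero, since $\tilde\Gamma=I$ there. \hfill$\square$

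\subsection{Proof of Theorem 2}
The upper bounds follow from Theorem 1(a) and (b) with $\delta=1$.

For the lower bounds, by Lemma 5 and the remarks after it, it suffices to find bipartite schedules with at most $\bar R/2$ neurons and normalized coherence at most $\nu/2$. Any depth up to $T$ is allowed, since zero masks can be appended. We use Lemma 6 and the \emph{pair schedule}, which has two neurons with $b_i=1/4$ and cosine $\alpha\in(0,1]$, both active in two layers. By \eqref{eq:gram} its error is $\alpha^2/8$.

\medskip\noindent\textbf{The case $\nu\bar R\le1/2$.}~Let $r=\lfloor\bar R/4\rfloor\ge\bar R/8$ and $\alpha=\nu r/2$. Apply Lemma 7 to the pair schedule with $k=1$ and $r_1=r_2=r$. The result has $2r\le\bar R/2$ neurons, normalized coherence $\nu/2$, and error $\alpha^2/8\ge\nu^2\bar R^2/2048$.

\medskip\noindent\textbf{The case $\nu\bar R\ge64$.}~Let $k\ge1$ be the largest power of two not exceeding $\min\{(\nu\bar R/64)^2,\bar R/64\}$. Put
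\[
r=\Big\lceil\frac2{\nu\sqrt k}\Big\rceil,\qquad N_*=\min\Big\{\frac{\log_2T}{30},\frac{\bar R}{12k}\Big\}.
\]
Then $1/(r\sqrt k)\le\nu/2$ and $kr\le2\sqrt k/\nu+k\le\bar R/16$.

If $N_*<2$, apply Lemma 7 to the pair schedule with $\alpha=1$ and $r_1=r_2=r$. The result is admissible and has error $k/8\ge kN_*/64$.

If $N_*\ge2$, let $N\ge N_*/2$ be the largest even integer not exceeding $N_*$. Take the schedule of Lemma 6, whose depth is at most $T$. In Lemma 7 give $h$ and $h'$ the multiplicity $r$. Give each basis vector $u$ the multiplicity $\lceil r\phi_u\rceil$, where $\phi_u=(u^\top h)^2+(u^\top h')^2>0$. The normalized coherence is then at most $1/(r\sqrt k)$. Since $\sum_u\phi_u=2$, there are at most $k(4r+3N)\le\bar R/2$ neurons. The error is at least $kN/32\ge kN_*/64$.

In both cases $\cE\ge kN_*/64$. As $k\asymp\min\{\nu^2\bar R^2,\bar R\}$ and $T\ge2$,
\[
kN_*=\min\Big\{\frac{k\log_2T}{30},\frac{\bar R}{12}\Big\}\asymp\min\{\nu^2\bar R^2\log T,\ \bar R\},
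\]
which completes the proof. \hfill$\square$

\end{document}
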